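\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\def\ov{\overline}

\begin{document}

\title{What integer replicas leave undetermined}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Campellone, Parisi and Virasoro proposed to obtain the free energy of one-step spin glasses by summing block saddle points at integer numbers of replicas. We show that the terms of this sum do not determine the answer. At a fixed low temperature we construct two Gaussian mixed $p$-spin Ising models, both with one-step replica symmetry breaking, that have the same stable block saddle points, actions and Hessians, but different free energy densities. Their integer moments agree up to a relative error $O(N^{-r})$, uniformly in the order of the moment, with $r$ prescribed. The models have infinitely many even interactions, with variances $O(\exp(-p^\alpha))$ for any chosen $\alpha<1/2$; no such pair exists for $\alpha=1/2$. We also show that for any finite Gaussian partition function with a large ratio $\ov{Z^2}/\ov Z^{\,2}$, the exact knowledge of all the integer moments does not improve the Paley--Zygmund inequality at leading order.
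\end{abstract}

\section{Introduction}

The replica method computes the average of $\ln Z$ starting from the integer moments of the partition function $Z$. For mixed $p$-spin models its answer is known to be correct \cite{gu,ta}, but the proofs do not pass through these moments. It is natural to ask how much of the answer the moments contain.

Campellone, Parisi and Virasoro \cite{cpv} proposed a version of the method in which the number of replicas stays an integer. They expand $\ov{\exp(-tZ)}$ in powers of $t$, replace each moment by a sum over block diagonal saddle points, and evaluate the resulting divergent series by a contour integral. They recover the one-step free energy and predict a correction proportional to $\ln N$. They conjecture that these saddle points suffice when the symmetry is broken at one step, and they suggest that a rigorous derivation may follow this route. They also leave open whether the moments determine the law of $Z$ when the couplings are Gaussian.

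The difficulty of going from integer to real replicas is an old one \cite{vhp}. Tanaka \cite{tan} gave examples of positive random variables whose moments do not determine the average logarithm, and the same question has been raised in gravity \cite{jm}. On the other hand, sums over integer replicas give the right answer in the random energy model \cite{cpv,do}, and a logarithmic correction has been proved for the pure spherical model at low temperature \cite{su}. One could therefore hope that the ambiguity disappears in large volume, or at least when we require $Z$ to be the partition function of a Gaussian spin glass.

In this note we show that both hopes fail, and we find in each case where the failure begins.

We first allow $Z$ to be replaced by any positive random variable with exactly the same moments. If $\ov{Z^2}/\ov Z^{\,2}$ grows exponentially with $N$, every value of $N^{-1}\ln Z$ below the annealed one is then possible, with exponentially small exceptional probability and with any coefficient for $\ln N$. If the ratio is subexponential, only the annealed value is possible. In the Sherrington--Kirkpatrick (SK) model the dividing point is the critical temperature.

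We then stay within the even mixed $p$-spin Ising models. At low temperature we construct families of models, independent of $N$, that share their stable block saddle points and have asymptotically equal moments. We call them twins. Two twins can both be one-step models and still have different free energies. The construction needs infinitely many interactions, whose variances may decay as $\exp(-p^\alpha)$ for any $\alpha<1/2$. At $\alpha=1/2$ the growth rates of the moments determine the model.

Our results concern the derivation proposed in \cite{cpv}. They do not contradict its final formulae, which use an expression for the action of a block of non-integer size. They show that this expression is in general an additional input.

\section{A short review of integer replicas}

By a \emph{mixture} we mean a non-zero series
\[
\xi(x)=\sum_{j=2,4,6,\dots}a_jx^j\ ,\qquad a_j\ge0\ ,\qquad \sum_j j^na_j<\infty\ \mbox{ for all } n\ .
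\]
Its degrees are the $j$ with $a_j>0$. For any power series, $\|\cdot\|$ denotes the sum of the absolute values of the coefficients. Let $H$ be the centered Gaussian field on $\{-1,1\}^N$ with covariance $\ov{H(\sigma^a)H(\sigma^b)}=N\xi(R_{ab})$, where $R_{ab}=\sigma^a\cdot\sigma^b/N$. The temperature is included in $\xi$. We set
\[
Z=\sum_\sigma e^{H(\sigma)}\ ,\qquad P(\xi)=\lim_{N\to\infty}N^{-1}\,\ov{\ln Z}\ ,
\]
and we call $P$ the free energy. By Gaussian interpolation $N^{-1}\ov{\ln Z}$ is $1$-Lipschitz in $\xi$ for the norm $\|\cdot\|$. Hence the limit, which exists for polynomials \cite{ta}, exists for all mixtures and is $1$-Lipschitz.

Let $B_t$ be a standard Brownian motion. Write $\lambda=\xi'(q)$ and
\[
g(q)=\xi(q)+(1-q)\xi'(q)=\int_0^q(1-s)\xi''(s)\,ds\ .
\]
The Parisi functional at the measure $m\delta_0+(1-m)\delta_q$ is
\be
\cP(m,q)=\frac{\xi(1)-(1-m)g(q)}{2}+\frac1m\ln\left(e^{-m^2\lambda/2}\,\E(2\cosh B_\lambda)^m\right) .
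\label{onestep}
\ee
Guerra's bound \cite{gu} gives $P\le\cP(m,q)$ for $0<m\le1$ and $0\le q\le1$. We call $\xi$ a \emph{one-step model} if equality holds for some $m,q\in(0,1)$ and $P$ is smaller than the annealed value $\xi(1)/2+\ln2$.

For an integer $k$, let $s_k(Q)$ be the largest entropy of a law on $\{-1,1\}^k$ with correlations $\langle s_as_b\rangle=Q_{ab}$, $a<b$. On the polytope of possible $Q$ we define the replica action
\[
S_k(Q)=\frac k2\,\xi(1)+\sum_{a<b}\xi(Q_{ab})+s_k(Q)\ .
\]
Gaussian integration gives
\be
\ov{Z^k}=\sum_{\sigma^1,\dots,\sigma^k}\exp N\Big(\frac k2\,\xi(1)+\sum_{a<b}\xi(R_{ab})\Big)\ .
\label{moment}
\ee
At most $e^{Ns_k(Q)}$ terms have overlap matrix $Q$. To see this, apply the subadditivity of entropy over the $N$ sites to the uniform law on these terms. Counting configurations by their empirical law also gives
\[
\phi_k\equiv\lim_{N\to\infty}N^{-1}\ln\ov{Z^k}=\max_QS_k(Q)\ .
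\]

Let $\Psi_{ab}(J)$ be the mean of $s_as_b$ under the weights $\exp(\sum_{a<b}J_{ab}s_as_b)$. Its Jacobian $\cC(J)$ is the covariance matrix of the variables $s_as_b$. By Legendre duality, the saddle point equations and the Hessian of $S_k$ at a saddle point are
\be
Q=\Psi(\xi'(Q))\ ,\qquad \mathrm{diag}\big(\xi''(Q_{ab})\big)-\cC(\xi'(Q))^{-1}\ ,
\label{saddle}
\ee
where $\xi'$ acts on each entry. A saddle point is \emph{stable} if the Hessian is negative semidefinite. It is a \emph{block} saddle point if the replicas are divided into blocks, with $Q_{ab}$ equal to a positive constant inside each block and to zero between blocks. Its action is then a sum over the blocks, and a block of size $k$ and overlap $q$ contributes $k\cP(k,q)$.

In \cite{cpv} one overlap $q_k$ is kept for each block size $k$. The sum over the partitions of the replicas leads to the formal expression
\be
\ov{\exp(-tZ)}\approx\exp\Big(\sum_{k\ge1}\frac{(-t)^k}{k!}\,e^{Nk\cP(k,q_k)}\Big)\ .
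\label{series}
\ee
The determinants of the Hessians enter at the next order.

\section{A simple exact result}

Before making any approximation, let us see what the exact moments can tell. In this section $Z=\sum_\sigma e^{H(\sigma)}$ is any finite sum, where $H$ is a non-constant Gaussian vector with arbitrary mean and covariance. Short range models and external fields are included.

The literal question of uniqueness has a negative answer, by an argument that goes back to Stieltjes \cite{st}. Write $H$ as an affine function of independent standard Gaussians $G_i$, so that $G_1$ has a positive coefficient in some $H(\sigma)$. Fix the other $G_i$ in the unit ball. For $x$ larger than some $x_0$, the equation $Z=x$ has a solution $0<G_1\le C\ln x$, at which $0<\partial Z/\partial G_1\le Cx$. Thus the law of $Z$ dominates a density $\exp(-C'\ln^2x)$ on $[x_0,\infty)$. We may add to it a small multiple of $\exp(-(x-x_0)^{1/4})\sin((x-x_0)^{1/4})$, whose moments on this half line all vanish.

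This perturbation says nothing about the free energy density. The real size of the ambiguity is controlled by the single number $\rho=\ov{Z^2}/\ov Z^{\,2}$. The Paley--Zygmund inequality states that every $\tilde Z\ge0$ with the same first two moments as $Z$ satisfies
\be
\Pr(\tilde Z>y\ov Z)\ge(1-y)^2/\rho\ ,\qquad 0<y<1\ .
\label{pz}
\ee

\begin{theorem}\label{exact}
For each $0<y<1$ there is $\rho_0(y)$ with the following property. Let $Z$ be as above, with $\rho\ge\rho_0(y)$, and let $Y$ be any random variable with $0\le Y\le y\ov Z$. Then there is a probability law $\eta$ on $[\ov Z,\infty)$ such that $(1-\epsilon)\,\mathrm{Law}(Y)+\epsilon\eta$ has exactly the same positive integer moments as $Z$, where
\[
\epsilon=\Big(1+\frac{5}{(1-y)\sqrt\rho}\Big)\frac{(1-\E Y/\ov Z)^2}{\rho}\ .
\]
\end{theorem}

Taking $Y=y\ov Z$, we see that all the higher moments together improve (\ref{pz}) at most by a factor $1+O(\rho^{-1/2})$.

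\begin{proof}
We use two known ideas: a Gaussian convexity property, and the positivity of the Hankel matrices of strongly log-convex sequences \cite{bo,kv}. Normalize $\ov Z=1$ and put $M_k=\ov{Z^k}$.

Theorem 1 of Chen \cite{ch} states that $\psi(s)=s^{-1}\ln\E e^{sF}$ is convex in $s$ whenever $F$ is a convex function of a standard Gaussian vector with finite exponential moments. We apply it to $F=\ln Z$. For $k\ge2$ we find
\begin{align*}
\ln\frac{M_{k-1}M_{k+1}}{M_k^2}&=k\big(\psi(k+1)-2\psi(k)+\psi(k-1)\big)+\psi(k+1)-\psi(k-1)\\
&\ge2\big(\psi(2)-\psi(1)\big)=\ln\rho\ .
\end{align*}

We must show that the numbers $b_k=M_k-(1-\epsilon)\E Y^k$, $k\ge0$, are the moments of a positive measure on $[1,\infty)$. By Stieltjes' theorem it suffices that all the finite Hankel matrices of $(b_k)$ and of $(b_{k+1}-b_k)$ are positive definite.

Put $\delta=(1-y)^{-1}\rho^{-1/2}$ and $r_k=b_{k-1}b_{k+1}/b_k^2$. For $k\ge1$ we have $(1-y)M_k\le b_k\le M_k$, so that $r_k\ge\delta^{-2}$ for $k\ge2$. Moreover $b_0=\epsilon$, $b_1=(1-\E Y)(1+O(\delta^2))$ and $b_2=\rho(1+O(\delta^2))$. Hence $r_1=1+5\delta+O(\delta^2)$, and $r_1^{-1/2}\le1-2\delta$ for small $\delta$.

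For $i<j$ we have
\[
A_{ij}\equiv\frac{b_{i+j}}{\sqrt{b_{2i}b_{2j}}}=\prod_{2i<k<2j}r_k^{-(j-i-|k-i-j|)/2}\le r_{i+j}^{-(j-i)/2}\ .
\]
Thus $A_{01}\le1-2\delta$, and $A_{ij}\le\delta^{j-i}$ for the other pairs. The symmetric matrix $A$ has unit diagonal, and for small $\delta$ the off-diagonal entries in each row sum to less than $1$. So it is positive definite.

Finally $b_{k+1}/b_k\ge b_1/b_0\ge2$, so that $b_{k+1}-b_k$ lies between $b_{k+1}/2$ and $b_{k+1}$. For this second sequence all the ratios analogous to $r_k$ are at least $(2\delta)^{-2}$, and the same argument applies.
\end{proof}

Let us return to mixtures. Here $\rho=e^{N\chi+o(N)}$, where
\[
\chi=\phi_2-2\phi_1=\max_{q}\Big(\xi(q)-\frac{1+q}2\ln(1+q)-\frac{1-q}2\ln(1-q)\Big)\ .
\]
There are two cases.
\begin{itemize}
\item Suppose that $\chi=0$. If $\tilde Z$ has the moments of $Z$, and $N^{-1}\ln\tilde Z$ tends to a constant with exponentially small probabilities of deviation, then this constant is $\phi_1$. This follows from (\ref{pz}) and Markov's inequality.
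\item Suppose that $\chi>0$. Choose any $f<\phi_1$ and any real $\kappa,\kappa'$, and take $\ln Y=Nf+\kappa\ln N+\kappa'$. For large $N$ we obtain a variable $\tilde Z$ that has the moments of $Z$ and equals $Y$ with probability $1-e^{-N\chi+o(N)}$. Jensen's inequality gives $0\le\int\ln(x/\ov Z)\,d\eta\le\ln(1/\epsilon)$, and therefore
\[
\E\ln\tilde Z=Nf+\kappa\ln N+\kappa'+o(1)\ .
\]
\end{itemize}
By Gaussian concentration the second case holds whenever $P<\phi_1$. For the SK model, $\xi=\beta^2x^2/2$, it holds exactly when $\beta>1$.

\section{Twin models}

The variables $\tilde Z$ are not presented as partition functions of Gaussian models, and one could object that they should be excluded. We now state our main result, to which this objection does not apply.

\begin{theorem}\label{twins}
Fix $0<\alpha<1/2$ and integers $K\ge2$, $r\ge1$, and put $c_K=6^{-K}/20$. There is $\beta_0(\alpha,K,r)$ such that the following holds for every $\beta\ge\beta_0$ and every even $p\ge2$. Let $\cM$ be the set of mixtures $\nu$ with degrees in $[p,Kp]$ and $\nu(1)=\beta^2$. To each $\nu\in\cM$ we can associate a mixture $\xi_\nu$, independent of $N$, with these properties.
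\begin{itemize}
\item[(i)] The series $\xi_\nu-\nu$ has non-negative coefficients, of order $O(\exp(-j^\alpha))$ as the degree $j$ goes to infinity, and $\|\xi_\nu-\nu\|\le\exp(-c_Kp\beta^2)$.
\item[(ii)] If $p\ge4$, each partition of any integer number of replicas carries exactly one stable block saddle point. Its position, action and Hessian do not depend on $\nu$.
\item[(iii)] If $Z_\nu$ is the partition function of $\xi_\nu$, then for all $\nu,\nu'\in\cM$
\[
\sup_{k=1,2,\dots}\left|\ln\ov{Z_\nu^k}-\ln\ov{Z_{\nu'}^k}\right|=O(N^{-r})\qquad(N\to\infty)\ .
\]
\end{itemize}
\end{theorem}

By (i) we have $|P(\xi_\nu)-P(\nu)|\le\exp(-c_Kp\beta^2)$. Up to this error, a single family of twins realizes every free energy that occurs in $\cM$. We shall see that the spread can be proportional to $\beta$. To test the conjecture of \cite{cpv} we also need twins in the one-step phase.

\begin{theorem}\label{onetwins}
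In Theorem \ref{twins} take $K=2$ and fix $\beta\ge\beta_0$ with $c_2\beta^2\ge20$. Let $\xi_1$ and $\xi_2$ be the twins associated with $\beta^2x^p$ and $\beta^2x^{2p}$. For all large even $p$ both are one-step models, and
\[
P(\xi_2)-P(\xi_1)=2^{-p+o(p)}>0\ .
\]
\end{theorem}

For these two models the series (\ref{series}), formed with the stable saddle points, is the same term by term. This remains true when the determinants are included. Yet the two values of $\ov{\ln Z}$ differ by a quantity proportional to $N$. No summation rule that uses only these terms can be correct for both.

The restriction $\alpha<1/2$ cannot be removed.

\begin{theorem}\label{rigid}
Let $\xi$ be a mixture with $a_j=O(\exp(-c\sqrt j))$ for some $c>0$. If a mixture $\tilde\xi$ has the same $\phi_k$ as $\xi$ for infinitely many integers $k$, then $\tilde\xi=\xi$.
\end{theorem}

The mechanism is simple. Stable blocks see $\xi$ only near a sequence of overlaps $q_k$ that tends to $1$ exponentially fast. An analytic function in the unit disc can vanish on such a sequence, unless it is too regular at the boundary. The work consists in keeping the variances positive and in showing that no new saddle point takes over.

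\section{The leading term}

We start with a property of the maxima of the action. The proof is an entropic version of Zykov's symmetrization for graphs.

\begin{lemma}\label{copy}
Let $\zeta$ be a Lipschitz function on $[-1,1]$, and let $Q$ maximize $\sum_{a<b}\zeta(Q_{ab})+s_k(Q)$. Put $d_{ab}=\zeta(1)-\zeta(Q_{ab})$ and $d_a=\sum_{b\ne a}d_{ab}$. Then $Q$ is in the interior of the polytope, and for all $a\neq b$
\[
d_{ab}+|d_a-d_b|\le\ln2\ .
\]
\end{lemma}

\begin{proof}
View the problem as a maximization over laws on $\{-1,1\}^k$. The entropy has infinite slope where a probability vanishes, so an optimal law has full support and $Q$ is interior. Now replace the spin $s_a$ by a copy of $s_b$. The first term increases by $d_a-(d_b-d_{ab})$, while the entropy decreases by at most $\ln2$. Hence $d_{ab}+d_a-d_b\le\ln2$. We conclude by exchanging $a$ and $b$.
\end{proof}

With $p,K,\beta$ as in Theorem \ref{twins}, set
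\[
\Lambda=6^{-K}p\beta^2-2\ ,\qquad I=[6^{-1/p},1]\ .
\]
We take $\beta_0$ so large that $\beta>2$, $\Lambda\ge3$ and $1-e^{-\Lambda}\in I$ for every $p$. A mixture $\xi$ will be called \emph{admissible} if its degrees are at least $p$, if $\xi-\nu$ has non-negative coefficients for some $\nu\in\cM$, and if
\be
\xi''(1)+2<e^{\Lambda}\ .
\label{adm}
\ee
For such a mixture $\xi'(x)\ge p\beta^2x^{Kp}\ge\Lambda+2$ on $I$.

\begin{lemma}\label{blocks}
Let $\xi$ be admissible.
\begin{itemize}
\item[(a)] For each $k\ge2$ there is exactly one $q_k\in I$ such that the constant matrix $Q_{ab}=q_k$ is a saddle point of $S_k$. It satisfies $0<1-q_k\le e^{-\Lambda(k-1)}$.
\item[(b)] Its action is $\phi_k$, and $S_k(Q)\le\phi_k-\sum_{a<b}(|Q_{ab}|-q_k)^2$ for all $Q$.
\item[(c)] If $p\ge4$, the stable block saddle points are exactly the block matrices in which each block of size $n\ge2$ has overlap $q_n$.
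\end{itemize}
\end{lemma}

\begin{proof}
Suppose that all $J_{ab}\ge\Lambda$. A non-constant configuration of $k$ spins breaks at least $k-1$ bonds, so the total probability of such configurations is at most $2^{k-1}e^{-2\Lambda(k-1)}$. Then $1-\Psi_{ab}$ is at most twice this number, and each entry of $\cC$ is at most four times this number in absolute value. Since $k^22^k\le e^{3(k-1)}$, we obtain
\be
0<1-\Psi_{ab}(J)\le e^{-\Lambda(k-1)}\ ,\qquad \sum_{c<d}|\cC_{ab,cd}(J)|\le e^{-\Lambda(k-1)}\ .
\label{ferro}
\ee
It follows that if $\zeta'\ge\Lambda$ on $I$ and $\max_I|\zeta''|<e^\Lambda$, the map $Q\mapsto\Psi(\zeta'(Q))$ is a contraction, in the maximum norm, of the cube where all $Q_{ab}\in I$. For $\zeta=\xi$ its unique fixed point is permutation invariant. This proves (a).

For (b) take $\zeta(x)=\xi(x)+(|x|-q_k)^2$, and let $Q$ be a maximum as in Lemma \ref{copy}. Then
\[
\beta^2(1-|Q_{ab}|^p)\le\xi(1)-\xi(Q_{ab})\le1+\ln2\ ,
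\]
so that $|Q_{ab}|^p>1/2$. Since $\zeta$ is even, we may reverse some of the spins to make all the $Q_{1b}$ positive. The inequality $Q_{ab}\ge Q_{1a}+Q_{1b}-1$ then shows that all the entries are positive, hence in $I$. As $Q$ is interior, $Q=\Psi(\zeta'(Q))$. This map is a contraction by (\ref{adm}), and it fixes the constant matrix $q_k$. So $Q$ is that matrix, which gives (b).

For (c), note that $\xi'(0)=\xi''(0)=0$. At a block matrix the blocks are independent and each is symmetric under reversal of its spins. The saddle point equations therefore decouple. The matrix $\cC$ splits into one summand for the pairs inside each block and one for the remaining pairs. The matrices described in (c) are saddle points by (a), and they are stable by (\ref{saddle}), (\ref{adm}) and (\ref{ferro}).

Conversely, consider a block of size $n\ge2$ and overlap $q>0$ in a stable saddle point. Put $\lambda=\xi'(q)$ and $T=s_2+\dots+s_n$. Summing over $s_1$ gives
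\be
q=\frac{\langle T\tanh\lambda T\rangle}{n-1}\le\frac{\lambda\langle T^2\rangle}{n-1}=\lambda\big(1+(n-2)q\big)\ .
\label{cav}
\ee
The constant vector is an eigenvector of the summand of $\cC$ for this block. The entries of $\cC$ are non-negative by Griffiths' second inequality. Keeping only the pairs that meet $\{1,2\}$, we see that the eigenvalue is at least
\[
1-q^2+2(n-2)(q-q^2)\ge(1-q)\big(1+(n-2)q\big)\ge q(1-q)/\lambda\ ,
\]
by (\ref{cav}). Stability thus requires $(1-q)\,q\xi''(q)\le\xi'(q)$. Since $q\xi''(q)\ge(p-1)\xi'(q)$, we get $q\ge1-1/(p-1)$, and $q^p\ge(2/3)^4>1/6$. Hence $q\in I$ and $q=q_n$.
\end{proof}

\section{The construction}

We need a function that vanishes at all the $q_k$ and is close to $1$ away from $x=1$. We multiply a Blaschke product by a function that is flat at the boundary, a classical device in the study of zeros of smooth analytic functions \cite{ca,tw}. What matters here is a bound on the Taylor coefficients that does not depend on the zeros.

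Fix $\theta\in(1/2,1)$ such that $\alpha'=\theta/(1+\theta)>\alpha$, and put $L=4r+5$. In this section the constants $c,C>0$ depend only on $\theta$.

\begin{lemma}\label{cut}
Let $0<\tau<1$, and let $z_k\in(0,1)$ satisfy $L\sum_k(1-z_k)^\theta\le\tau^\theta$. There is a bounded analytic function $U$ in the unit disc, with real coefficients, that vanishes to order at least $L$ at each $z_k$, and such that the coefficients of $V(z)=(1-z)(U(z)-1)$ satisfy
\[
|V_j|\le v_j\equiv C\min\left\{\tau^\theta(j+1)^{\theta-2},\ \exp\big(-c(j\tau)^{\alpha'}\big)\right\} .
\]
\end{lemma}

\begin{proof}
Fix $\omega$ with $\pi/2<\omega<\pi/(2\theta)$. The sector $|\arg(1-z)|\le\omega$ contains the unit disc. In this sector put $w=(1-z)^\theta$, $w_k=(1-z_k)^\theta$ and
\[
U(z)=\exp(-\tau^\theta/w)\prod_k\Big(\frac{w-w_k}{w+w_k}\Big)^L\ .
\]
We have $\mathrm{Re}\,w\ge|w|\cos(\theta\omega)>0$. Each fraction has modulus at most $1$ and differs from $1$ by at most $2w_k/|w|$. Therefore the product converges, and
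\be
|U-1|\le3\tau^\theta/|w|\ ,\qquad|U|\le\exp(-c\tau^\theta/|w|)\ .
\label{ubound}
\ee
In particular $|V_0|\le3\tau^\theta$. For $j\ge1$ we move the contour in Cauchy's formula to the rays $z=1-te^{\pm i\omega}$, $t>0$, on which $|z|\ge1+ct$. The first bound in (\ref{ubound}) justifies this deformation and gives
\[
|V_j|\le C\tau^\theta\int_0^\infty\frac{t^{1-\theta}\,dt}{(1+ct)^{j+1}}\le C\tau^\theta(j+1)^{\theta-2}\ .
\]
For $j\ge4$, $V_j$ is also the coefficient of $z^j$ in $(1-z)U$. The second bound in (\ref{ubound}) gives
\[
|V_j|\le C\int_0^\infty\frac{t\,e^{-c(\tau/t)^\theta}dt}{(1+ct)^{j+1}}\le C\sup_{t>0}\frac{e^{-c(\tau/t)^\theta}}{(1+ct)^{j-2}}\ .
\]
Let $t_0=(\tau^\theta/j)^{1/(1+\theta)}\le1$, so that $(\tau/t_0)^\theta=jt_0=(j\tau)^{\alpha'}$. Using the numerator for $t\le t_0$ and the denominator for $t\ge t_0$, we get $|V_j|\le C\exp(-c(j\tau)^{\alpha'})$. For $j<4$ this holds after enlarging $C$.
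\end{proof}

\begin{proof}[Proof of Theorem \ref{twins}, (i) and (ii)]
Take $\tau=e^{-\Lambda/4}$ and define
\[
W(x)=\beta^2\Big(\sum_{i=p/2}^{Kp/2}x^{2i}\Big)\sum_{j\ge0}v_jx^{2j}\ .
\]
Its coefficients are $O(\exp(-j^\alpha))$. From $\sum v_j\le C\tau^\theta$ and $\sum(j+1)^2v_j\le C\tau^{-3}$ we obtain
\[
\|W\|\le CKp\beta^2e^{-\Lambda/8}\ ,\qquad W''(1)\le C(Kp)^3\beta^2e^{3\Lambda/4}\ .
\]
Since $p\beta^2=6^K(\Lambda+2)$, the prefactors are bounded by polynomials in $\Lambda$. If $\beta_0$ is large, we therefore have for every $p$
\be
2\|W\|\le e^{-\Lambda/10}\le e^{-c_Kp\beta^2}\ ,\qquad (Kp)^2\beta^2+2W''(1)+2<e^\Lambda\ .
\label{wbound}
\ee

Let $\nu_0=\beta^2x^p$. The mixture $\nu_0+W$ is admissible; let $q_k$ be its overlaps. There is no circularity, because $W$ was chosen without reference to the zeros. The points $z_k=q_k^2$, $k\ge2$, satisfy $1-z_k\le2e^{-\Lambda(k-1)}$. For large $\beta_0$ Lemma \ref{cut} applies to them, and we define
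\be
\xi_\nu(x)=\nu_0(x)+W(x)+\big(\nu(x)-\nu_0(x)\big)\,U(x^2)\ .
\label{def}
\ee

As $\nu(1)=\nu_0(1)$, we can write $\nu-\nu_0=(1-x^2)D(x)$. The polynomial $D$ is even, with degrees in $[p,Kp]$. Its coefficients are partial sums of those of $\nu-\nu_0$, so they are at most $\beta^2$ in absolute value. Now
\[
\xi_\nu(x)-\nu(x)=W(x)+D(x)V(x^2)\ ,
\]
and each coefficient of this series lies between $0$ and the corresponding coefficient of $2W$. With (\ref{wbound}) this proves (i) and shows that every $\xi_\nu$ is admissible.

The last term of (\ref{def}) tends to zero as $x\to1$ and has a zero of order at least $L$ at each $q_k$. Thus $\xi_\nu(1)$ and the first $L$ Taylor coefficients of $\xi_\nu$ at $q_k$ do not depend on $\nu$. By the uniqueness in Lemma \ref{blocks}(a), all the $\xi_\nu$ have the same overlaps $q_k$. Property (ii) follows from Lemma \ref{blocks}(c) and (\ref{saddle}).
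\end{proof}

\section{Finite $N$ corrections}

The terms of (\ref{series}) have alternating signs, and it is stressed in \cite{cpv} that the approximation of the moments must be uniform. We now compare the full moments of two twins, uniformly in $k$.

\begin{proof}[Proof of Theorem \ref{twins}, (iii)]
The map $\nu\mapsto\xi_\nu$ is affine, so the segment from $\xi_\nu$ to $\xi_{\nu'}$ stays in the family. Put $\Delta=\xi_{\nu'}-\xi_\nu$. The derivative of $\ln\ov{Z^k}$ along the segment is
\be
N\Big\langle\sum_{a<b}\Delta(R_{ab})\Big\rangle\ ,
\label{der}
\ee
where the average is taken with the weights in (\ref{moment}). It is enough to bound (\ref{der}) by $O(N^{-r})$, uniformly in $k\ge2$ and along the segment. The function $\Delta$ is even and smooth on $[-1,1]$, so
\be
\Delta(\pm1)=0\ ,\qquad|\Delta(x)|\le C\,\big||x|-q_k\big|^L\ ,
\label{flat}
\ee
with $C$ independent of $k$. We distinguish two ranges.

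Suppose first that $k\le N^{1/8}$. Since $\xi$ is convex, we may bound it from below in (\ref{moment}) by its tangent at $q_k$. The sum then factorizes over the sites and gives $\ov{Z^k}\ge e^{N\phi_k}$. There are at most $(N+1)^{k^2}$ overlap matrices. By Lemma \ref{blocks}(b), the probability that some $|R_{ab}|$ differs from $q_k$ by more than $N^{-1/4}$ is at most
\[
(N+1)^{k^2}e^{-\sqrt N}\le e^{-\sqrt N/2}
\]
for large $N$. By (\ref{flat}), the absolute value of (\ref{der}) is at most
\[
CNk^2\big(N^{-L/4}+e^{-\sqrt N/2}\big)=O(N^{-r})\ .
\]

Suppose now that $k>N^{1/8}$. We identify each configuration with its opposite. The Hamming distance between two replicas is then $h_{ab}=N(1-|R_{ab}|)/2$. Since $\xi(1)-\xi(x)\ge1-|x|$, the weight of a term of (\ref{moment}), relative to a term where all the replicas coincide, is at most
\[
\exp\Big(-2\sum_{a<b}h_{ab}\Big)\le\max_a\,\exp\Big(-k\sum_{b\ne a}h_{ab}\Big)\ .
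\]
We sum over $a$ and over the other replicas. The probability that the replicas do not all coincide is at most
\[
k\big((1+e^{-k})^{N(k-1)}-1\big)\le2Nk^2e^{-k}
\]
for large $N$. As $\Delta(\pm1)=0$, the quantity (\ref{der}) is $O(N^2k^4e^{-k})$. In this range that is smaller than any power of $1/N$.
\end{proof}

\section{The one-step solution}

The one-step phase of the pure model was found by Gardner \cite{ga}; rigorous results are in \cite{ta0,zh}. We need a version that allows perturbations which are small in norm but may have very large derivatives at $x=1$. We therefore give a direct proof.

\begin{lemma}\label{rsb}
Fix $\beta>2$. Let $n$ be even and let $\xi=\beta^2x^n+W$ be a mixture, where $W$ has non-negative coefficients and $\|W\|\le e^{-10n}$. For large $n$, $\xi$ is a one-step model and, uniformly in $W$,
\[
P(\xi)=\sqrt{2\xi(1)\ln2}-2^{-n+o(n)}\ .
\]
\end{lemma}

Theorem \ref{onetwins} follows by taking $n=p$ and $n=2p$, because twins have the same $\xi(1)$.

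We first recall the criterion that we shall use. Given $m,q\in(0,1)$, put $\lambda=\xi'(q)$ and
\[
\Phi(t,x)=\frac1m\ln\E\cosh^m(x+B_{\lambda-t})\quad(t\le\lambda)\ ,\qquad\Phi(t,x)=\ln\cosh x\quad(t>\lambda)\ .
\]
Let $X_0=0$ and $dX_t=m_t\Phi_x(t,X_t)\,dt+dB_t$, where $m_t=m$ for $t\le\lambda$ and $m_t=1$ afterwards. Define $\gamma(t)=\E\,\Phi_x(t,X_t)^2$, $\Gamma(u)=\gamma(\xi'(u))$ and
\be
F(u)=\int_0^u\xi''(s)\big(\Gamma(s)-s\big)\,ds=g(u)-\int_0^{\xi'(u)}\big(1-\gamma(t)\big)\,dt\ .
\label{crit}
\ee
For a polynomial $\xi$, Proposition 1.1 of Jagannath and Tobasco \cite{jt} states that $m\delta_0+(1-m)\delta_q$ minimizes the Parisi functional if and only if $F$ attains its maximum on $[0,1]$ at both $0$ and $q$. In that case $P=\cP(m,q)$ by the Parisi formula \cite{ta}.

\begin{proof}[Proof of Lemma \ref{rsb}]
We may assume that $W$ is a polynomial. Indeed all our estimates are uniform in $W$, and we shall find $(m,q)$ in the compact rectangle
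\be
1/\beta\le m\le\sqrt2/\beta\ ,\qquad1-n^{-2}\le q\le1-e^{-2n}\ .
\label{rect}
\ee
The general case then follows by truncation and the continuity of $P$ and $\cP$.

\emph{Preliminary bounds.} Put $u_2=1-e^{-4n}$. Since $W''(u)\le2\|W\|/(1-u)^2$, we have $W''\le2e^{-2n}$ and $\xi''\le2\beta^2n^2$ on $[0,u_2]$. Moreover $g(1)=\xi(1)$ and
\be
0\le g(1)-g(u)\le\beta^2n^2(1-u)^2+e^{-10n}\ .
\label{gbound}
\ee
In the rectangle we thus have $\lambda=\beta^2n(1+o(1))$ and $g(q)=\beta^2+o(1)$.

Direct differentiation gives $0\le\Phi_{xx}\le1-\Phi_x^2$, and It\^o's formula gives $\gamma'=\E\,\Phi_{xx}^2$. Hence
\be
\gamma(0)=0\ ,\qquad0\le\gamma'\le1-\gamma\ ,\qquad\gamma(t)\le1-e^{-t}\ .
\label{gam1}
\ee
Up to time $\lambda$, the law of $X$ is the Wiener measure reweighted by $\cosh^mB_\lambda$. From $\cosh^my\,(1-\tanh y)\le2e^{-my}$ and symmetry we get
\[
e^{m\Phi}(1-|\Phi_x|)\le2e^{m^2(\lambda-t)/2}\qquad(t\le\lambda)\ .
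\]
Since $\E\cosh^mB_\lambda\ge e^{m^2\lambda/2}/2$, it follows that
\be
1-\gamma(t)\le8e^{-m^2t/2}\qquad(t\le\lambda)\ .
\label{gam2}
\ee
Finally, the function $2\cosh my-(2\cosh y)^m$ takes values in $[0,1]$ and is positive at $y=0$. Therefore
\be
\E(2\cosh B_\lambda)^m=2e^{m^2\lambda/2}(1-\delta)\ ,\qquad\delta=e^{-m^2\lambda/2+O(\ln n)}\ .
\label{delta}
\ee

\emph{The choice of $m$ and $q$.} We have
\be
1-\Gamma(q)=\frac{\E\cosh^{m-2}B_\lambda}{\E\cosh^mB_\lambda}=e^{-m^2\lambda/2+O(\ln n)}\ .
\label{qeq}
\ee
This lies strictly between $e^{-2n}$ and $n^{-2}$. So $\Gamma(q)-q$ has opposite signs on the two sides of (\ref{rect}) where $q$ is extreme.

By Girsanov's theorem, the relative entropy of the reweighted Wiener measure is
\[
\frac{m^2}2\int_0^\lambda\gamma\,dt=m\,\frac{\E\big[(2\cosh B_\lambda)^m\ln(2\cosh B_\lambda)\big]}{\E(2\cosh B_\lambda)^m}-\ln\E(2\cosh B_\lambda)^m\ .
\]
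The function $(2\cosh y)^m\ln(2\cosh y)-2y\sinh my$ is bounded, so the numerator is $2m\lambda e^{m^2\lambda/2}+O(1)$. By (\ref{delta}) the right hand side is $m^2\lambda/2-\ln2+o(1)$. Hence
\[
F(q)=\beta^2-2\ln2/m^2+o(1)\ ,
\]
which has opposite signs on the other two sides of the rectangle. By the Poincar\'e--Miranda theorem there is a point of (\ref{rect}) where $\Gamma(q)=q$ and $F(q)=0$. At this point $m^2\beta^2=2\ln2+o(1)$, and (\ref{qeq}) gives $1-q=2^{-n+o(n)}$.

\emph{The inequality $F\le0$.} Define $u_0$ and $u_1$ by $\xi'(u_0)=1/2$ and $\xi'(u_1)=\sqrt n$. Both are $1-O(\ln n/n)$, and $u_0<u_1<q<u_2$.
\begin{itemize}
\item On $[0,u_0]$ we use (\ref{gam1}) and the convexity of $\xi'$. They give $\Gamma(u)\le\xi'(u)\le u/(2u_0)\le u$, so $F\le0$.
\item On $[u_0,u_1]$ we have $g(u)\le\xi(u_1)+(1-u_1)\sqrt n=o(1)$. The last integral in (\ref{crit}) is at least $1-e^{-1/2}$ by (\ref{gam1}), so $F<0$.
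\item On $[u_1,u_2]$, (\ref{gam1}) and (\ref{gam2}) give $\Gamma'\le16\beta^2n^2e^{-m^2\sqrt n/2}\le1/2$. Here $\xi''\ge1$. From $\Gamma(q)=q$ and $F(q)=0$ we obtain $F(u)\le-(u-q)^2/4$.
\item On $[u_2,1]$ we have $F(u)\le F(u_2)+g(1)-g(u_2)$. This is negative, because $F(u_2)\le-4^{-n+o(n)}$, while (\ref{gbound}) bounds the rest by $\beta^2n^2e^{-8n}+e^{-10n}$.
\end{itemize}
The criterion is satisfied, and $P=\cP(m,q)$.

\emph{The value.} By (\ref{onestep}) and (\ref{delta}),
\[
\cP(m,q)=\frac{m\,\xi(1)}2+\frac{\ln2}m+\frac{1-m}2\big(g(1)-g(q)\big)+\frac{\ln(1-\delta)}m\ .
\]
The third term lies between $0$ and $4^{-n+o(n)}$, and the fourth is $-2^{-n+o(n)}$. The first two add up to at least $\sqrt{2\xi(1)\ln2}$. This proves the lower bound on $P$. For the upper bound we apply Guerra's inequality with the same $q$ and with $m=\sqrt{2\ln2/\xi(1)}$. The first two terms then equal $\sqrt{2\xi(1)\ln2}$, and the other two obey the same estimates. In particular $P<\xi(1)/2+\ln2$.
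\end{proof}

If we do not require the twins to be one-step models, their free energies can be much further apart. The quantity $P(\beta^2x^n)/\beta$ is within $(\ln2)/\beta$ of its zero temperature limit $e_n$, so Lemma \ref{rsb} implies $e_n\to y\equiv\sqrt{2\ln2}$. Guerra's bound with $q=1$ and $m=y/\beta$ gives
\[
e_4\le y+y^{-1}\ln\Pr(B_1<2y)<y\ .
\]
Take $p=4$ and a large fixed $K$ in Theorem \ref{twins}. The twins associated with $\beta^2x^4$ and $\beta^2x^{4K}$ then have free energies that differ by $\beta(e_{4K}-e_4)+O(1)$, with $e_{4K}>e_4$.

\section{The threshold}

It remains to show that faster decay excludes twins. No assumption on the temperature is needed.

\begin{proof}[Proof of Theorem \ref{rigid}]
For every mixture
\[
k^2\xi(1)/2\le\phi_k\le k^2\xi(1)/2+k\ln2\ .
\]
Thus $\xi(1)=\tilde\xi(1)$. Let $Q$ maximize $S_k$, and use Lemma \ref{copy} with $\zeta=\xi$. The lower bound on $\phi_k$ gives $\sum_{a<b}d_{ab}\le k\ln2$. Hence some $d_a$ is at most $2\ln2$, and by the lemma every $d_a$ is at most $3\ln2$. We also have $d_{ab}\ge\xi(1)(1-|Q_{ab}|)$ and, with $Q_{aa}=1$, the triangle inequality
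\[
1-|Q_{ab}|\le(1-|Q_{ac}|)+(1-|Q_{cb}|)\ .
\]
Averaging over $c$, and recalling that $Q$ is interior, we obtain for $a\ne b$
\[
0<1-|Q_{ab}|\le\frac{6\ln2}{k\,\xi(1)}\ .
\]
The same holds for a maximum $\tilde Q$ of the action of $\tilde\xi$.

Put $\Delta=\tilde\xi-\xi$. If the two values of $\phi_k$ agree, evaluating each action at the maximum of the other gives
\[
\sum_{a<b}\Delta(Q_{ab})\le0\le\sum_{a<b}\Delta(\tilde Q_{ab})\ .
\]
So the even function $\Delta$ has a zero in $[1-C/k,1)$. This happens for infinitely many $k$. By Rolle's theorem all the derivatives of $\Delta$ vanish at $1$, that is, $\sum_j\tilde a_jj^n=\sum_ja_jj^n$ for every $n\geq0$.

We finish with the proof of Hardy's uniqueness criterion \cite{ha}. For small real $t$, expanding in powers of $t$ gives
\[
\sum_j\tilde a_j\cosh(t\sqrt j)=\sum_ja_j\cosh(t\sqrt j)<\infty\ .
\]
The functions $\sum_j\tilde a_j\cos(t\sqrt j)$ and $\sum_ja_j\cos(t\sqrt j)$ are therefore analytic in a strip around the real axis, with the same Taylor series at zero. They coincide, and the uniqueness of the Fourier transform gives $\tilde a_j=a_j$.
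\end{proof}

\section{Conclusions}

We have found two sharp limits on what can be deduced from integer replicas at a fixed temperature. If only the positivity of $Z$ is used, the exact moments of a Gaussian mixture fix the value of an exponentially self-averaging free energy precisely when the first two already do. If $Z$ is known to come from an even mixed $p$-spin model, the growth rates of the moments determine the model when the variances are $O(\exp(-c\sqrt p))$. When they are only $O(\exp(-p^\alpha))$ with $\alpha<1/2$, even the stable block saddle points with their Hessians need not determine the free energy of a one-step model.

A justification of the contour integral of \cite{cpv} for general one-step models must therefore use more than the terms of the series. Our construction does not match the unstable saddle points, nor the dependence on the temperature, and the missing information could be sought there. The pure models have no twins, by Theorem \ref{rigid}. For them the integer data contain the answer, but by Theorem \ref{twins} an exponentially small change of the variances at low temperature is enough to lose it.

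\end{document}
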